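# Adversarial Training Can Minimize the Margin of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of homogeneous networks is commonly explained by an implicit bias toward large margins on adversarial examples. We prove that FGSM and $\ell_\infty$-PGD training have no such bias in general. We consider ordinary two-layer ReLU networks with Gaussian initialization, trained by gradient descent on linearly separable data until the loss vanishes. On an open set of datasets, with high probability, the normalized robust margin first reaches 98% of its global optimum and then stays below any prescribed positive level forever. On another open set it alternates between these values forever, the classifier never converges, and no limit point of the normalized weights is a KKT point of the adversarial margin problem. The same datasets work for all large widths and for every number of attack steps. Both results follow from one theorem: the motion of the normalized network, its margin against the attack and its true robust margin can be prescribed independently, over an infinite time horizon.

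## 1 Introduction

Adversarial training (Goodfellow et al., 2015; Madry et al., 2018) is the standard defense against small input perturbations. It aims to solve

$$\min_W\ \frac1n\sum_{i=1}^n\ \max_{\|\delta_i\|_\infty\le\epsilon}\ell\big(y_if(x_i+\delta_i;W)\big).\tag{1}$$

For non-linear networks the inner problem is intractable, so it is replaced by one signed gradient step (FGSM) or several (PGD). Many networks fit the resulting examples, and one would like to know which of them training selects.

For standard training the answer is margin maximization. This was shown for linear predictors by Soudry et al. (2018). For homogeneous networks, Lyu & Li (2020) proved that a smoothed normalized margin increases once the data are fitted, and that all limit directions are KKT points of the max-margin problem. Ji & Telgarsky (2020) proved that the direction converges, and Schechtman & Schreuder (2025) analyzed the limit points of constant-step subgradient descent. A KKT point need not be a local optimum (Vardi et al., 2022), but in this theory a margin that has been attained is essentially never lost.

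For adversarial training, convergence to the robust max-margin solution is known for linear predictors, where the attack is exact (Li et al., 2020; Tsilivis et al., 2024). It holds even for large step sizes (Feng & Paudice, 2026). Lyu & Zhu (2022) treated non-linear homogeneous networks. They concluded that, under FGSM and PGD, the adversarial margin eventually increases and the limit directions are KKT points of the adversarial max-margin problem. Their formal KKT theorem assumes that the perturbation is locally Lipschitz in the weights. A signed gradient is discontinuous, so the question remains open for the $\ell_\infty$ attacks used in practice.

Some failures of adversarial training are known. Balcan et al. (2023) showed that it can oscillate when a linear model is fully retrained against each new attack. That effect comes from the retraining and disappears when (1) is minimized directly. Gradient masking (Athalye et al., 2018) and catastrophic overfitting (Wong et al., 2020) show empirically that an attack can be misled. None of these results determines the long-run behavior of small-step training after the adversarial examples have been fitted.

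### 1.1 Our Contribution

We ask two questions. *Does adversarial training preserve a margin once it has reached it? If not, does it at least settle at a stationary point of some margin problem?* Both answers are negative.

**Theorem 1** (Informal). *Train a randomly initialized two-layer ReLU network against FGSM, or against $\ell_\infty$-PGD with any number of steps. For each of the following behaviors there is an open set of linearly separable datasets on which, with high probability, the loss tends to zero and that behavior occurs.*

1. *The normalized robust margin reaches 98% of its global optimum and later stays arbitrarily close to zero forever.*
2. *It moves between these two values infinitely often. The classifier does not converge, and no limit direction is a KKT point.*
3. *The normalized network follows, for all time, a prescribed vector field on a sphere of any dimension, and its robust margin follows an unrelated prescribed function.*

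Thus the conclusion of Lyu & Zhu (2022, Theorem 1 and Remark 1) fails for FGSM and $\ell_\infty$-PGD, and their Lipschitz assumption cannot be dropped. Only the data are designed. The architecture is standard, both layers are trained, and the initialization is random.

Statement 3 is in the spirit of the universality theorems of Smale (1976) for competing species and of Andrade et al. (2021) for matrix games. Our proof also uses two known ideas. Neurons align on well separated classes (Ji & Telgarsky, 2019; Phuong & Lampert, 2021), and $\ell_\infty$ training erases features smaller than $\epsilon$ (Tsipras et al., 2019; Balcan et al., 2023). We prove everything we need.

**Organization.** Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A and B.

---

**Algorithm 1** Adversarial Training

**Input:** data $\{(x_i,y_i)\}_{i=1}^n$, weights $W(0)$, learning rate $\eta$, radius $\epsilon$, attack step $\alpha$, and a number of attack steps $J$ with $J\alpha\ge\epsilon$.

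For $t=0,1,2,\dots$:

1. For each $i$, start from $\delta_i=0$ and repeat $J$ times: $\delta_i\leftarrow\mathrm{clip}_{[-\epsilon,\epsilon]}\big(\delta_i-\alpha\,\mathrm{sgn}(y_i\nabla_xf(x_i+\delta_i;W(t)))\big)$.
2. Put $z_i=x_i+\delta_i$ and $\gamma_i=y_if(z_i;W(t))$.
3. Set $W(t+1)=W(t)-\frac\eta n\sum_i\ell'(\gamma_i)\,y_i\nabla_Wf(z_i;W(t))$.

---

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for an all-ones vector, and $e$ for the first basis vector. Labels are $y=\pm1$, abbreviated to $\pm$ in subscripts. The network is

$$f(x;W)=\sum_{j=1}^Ha_j\,\sigma(w_j\cdot x),\qquad\sigma(s)=\max(s,0).$$

Its neurons are $W_j=(a_j,w_j)$, and $\|W\|^2=\sum_j|W_j|^2$. Any values $\sigma'(0)\in[0,1]$ and $\mathrm{sgn}(0)\in[-1,1]$ are allowed.

FGSM is the case $J=1$, $\alpha=\epsilon$. The perturbations are invariant under positive scaling of $W$. They are also locally constant outside a null set, so differentiating through the attack would give the same update wherever that derivative exists.

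**Assumption 1** (Loss function). *The loss $\ell$ decreases to $0$, and $\frac12e^{-\max(s,0)}\le|\ell'(s)|\le e^{-s}$ for all $s$.*

This covers the exponential and logistic losses.

**Assumption 2** (Initialization). *The entries of $W(0)$ are independent $N(0,\sigma_0^2/H)$, for an arbitrary fixed $\sigma_0>0$.*

**Definition 1** (Margins). *The normalized adversarial margin and the normalized robust margin are*

$$\hat\gamma_{\rm adv}(W)=\frac{\min_i\gamma_i}{\|W\|^2},\qquad\hat\gamma_{\rm rob}(W)=\frac{\min_i\min_{\|\delta\|_\infty\le\epsilon}y_if(x_i+\delta;W)}{\|W\|^2}.$$

**Definition 2** (KKT direction). *Let $\mathcal Z$ be a compact set of labeled points. We call $W$ a KKT direction for $\mathcal Z$ if its smallest margin on $\mathcal Z$ is positive and $W$ is a finite nonnegative combination of vectors $y\nabla_Wf(z;W)$, taken at points $(z,y)\in\mathcal Z$ of smallest margin. The value of $\sigma'(0)$ may be chosen separately at each occurrence.*

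When $\mathcal Z$ consists of the outputs of the attack at $W$, these are the KKT conditions of Lyu & Zhu (2022). When $\mathcal Z$ is the union of the $\epsilon$-balls, they are those of the exact robust margin problem.

## 3 Main Results

Section 3.1 shows that the direction and the margins can be prescribed. Section 3.2 derives the consequences for margin maximization.

### 3.1 Adversarial Training with Prescribed Direction and Margins

We first fix a family of networks. Let $m\ge2$ and $k=m+1$. Let $\mathcal H=\{p\in\mathbb R^k:\mathbf 1\cdot p=0\}$, and let $\mathbb S$ be the unit sphere of this $m$-dimensional space. With the absolute constant $\varphi\le1/100$ fixed after Lemma 1, put

$$r=\frac{\varphi}{10\sqrt k},\qquad\text{and let }0<\epsilon\le r.$$

The input has six blocks, of sizes $1,D,D,D,k,k$, where $D$ is a large integer depending only on $m$ and $\epsilon$. We call the last two blocks $U_+$ and $U_-$. For $p\in\mathcal H$ and $b=1/(\epsilon D)$, define

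$$\begin{aligned}v_+(p)&=\big(\,1,\ \ 1.1b\mathbf 1,\ \ b\mathbf 1,\ \ C_+b\mathbf 1,\ \ r(2\cdot\mathbf 1+p),\ \ 0\,\big),\\ v_-(p)&=\big(-2,\ \ b\mathbf 1,\ \ 1.1b\mathbf 1,\ \ -C_-b\mathbf 1,\ \ 0,\ \ r(2\cdot\mathbf 1+p)\big),\end{aligned}$$

where

$$C_+=2.1-\epsilon-\frac2{4+(4k+1)r^2}\approx1.6,\qquad C_-=2.1-2\epsilon-\frac2{1+(4k+1)r^2}\approx0.1.$$

The norms $\Gamma_y=|v_y(p)|$ are constant on $\mathbb S$, with $\Gamma_+\approx1$ and $\Gamma_-\approx2$. Our family is

$$f_p(x)=\sigma(v_+(p)\cdot x)-\sigma(v_-(p)\cdot x),\qquad p\in\mathbb S.$$

Each $f_p$ is a two-neuron network whose balanced weights have squared norm $Z=2(\Gamma_++\Gamma_-)$.

**Theorem 2** (Prescribed direction and margins). *Choose*

- *a Lipschitz tangent vector field $F$ on $\mathbb S$, with flow $\Phi$, and a point $p_0\in\mathbb S$;*
- *a Lipschitz function $g:\mathbb S\to[1-\epsilon r/2,\,1+\epsilon r/2]$;*
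- *a continuous function $\rho:\mathbb S\to[0,0.99]$;*
- *a window length $T>0$ and an accuracy $0<\chi\le10^{-3}$.*

*There are a nonempty open set of datasets and an $\eta_0>0$ with the following properties. Each dataset satisfies $y_i\,e\cdot x_i\ge0.4$ for all $i$, and every network of every width has $Z\hat\gamma_{\rm rob}\le1.001$ on it.*

*For every width $H$, with probability at least $1-3e^{-H/50}$, for all $\eta\le\eta_0$ and all $J,\alpha$, Algorithm 1 drives $\frac1n\sum_i\ell(\gamma_i)$ to zero. Moreover, there are a time $t_1$, points $p(t)\in\mathbb S$, and a clock $\theta(t)$ that increases from $\theta(t_1)=0$ to infinity in steps of at most $\chi$, such that $|p(t_1)-p_0|\le\chi$ and, for all $t\ge t_1$:*

1. *$\big|Zf(x;W(t))/\|W(t)\|^2-f_{p(t)}(x)\big|\le\chi|x|$ for all $x$;*
2. *$\big|p(t')-\Phi_{\theta(t')-\theta(t)}(p(t))\big|\le\chi$ whenever $0\le\theta(t')-\theta(t)\le T$;*
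3. *$|Z\hat\gamma_{\rm adv}(W(t))-g(p(t))|\le\chi$ and $|Z\hat\gamma_{\rm rob}(W(t))-\rho(p(t))|\le\chi$.*

**Remark 1.** The classification task is easy. Since $\epsilon<10^{-3}$, the first coordinate alone classifies the data robustly at hundreds of times the training radius. The family $f_p$ is fixed before $\chi$, so the size of the motion does not shrink as the accuracy improves.

**Remark 2** (Mechanism). The positive neurons align with one direction and the negative neurons with another. We place clean examples of each class close to the kink of the *other* class's neurons. On one side of the kink the attack succeeds. On the other side it ends at a harmless corner of the ball, however many steps it takes.

The position of each group of neurons therefore selects the examples on which the other group trains. The selection uses features smaller than $\epsilon$, which the attack erases, so they steer the attack without being learned. We arrange that each group is always pulled slightly ahead of the other along $F$. The two groups then chase each other indefinitely.

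### 3.2 Collapse and Oscillation of the Margin

**Theorem 3** (No KKT limit point). *The datasets in Theorem 2 can be chosen so that, on the same event, no limit point of $W(t)/\|W(t)\|$ is a KKT direction for the union of the $\epsilon$-balls. If $F$ has no zero, then in addition no limit point is a KKT direction for its own adversarial examples.*

In the next two theorems $m=2$, and $\gamma^*>0$ is the supremum of $\hat\gamma_{\rm rob}$ over two-layer networks of all widths. Each statement holds on an open set of datasets, with the probability and the uniformity in $H,\eta,J,\alpha$ given by Theorem 2. In particular, the loss tends to zero.

**Theorem 4** (Collapse of the margin). *For every $\chi_0>0$ there are datasets on which $\hat\gamma_{\rm rob}(W(t_1))\ge0.98\gamma^*$ at some time $t_1$, while for all large $t$*

$$\hat\gamma_{\rm rob}(W(t))\le\chi_0\gamma^*\qquad\text{and}\qquad\hat\gamma_{\rm adv}(W(t))\le\hat\gamma_{\rm adv}(W(t_1))-\frac{\epsilon r}{2Z}.$$

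**Theorem 5** (Endless oscillation). *For every $\chi_0>0$ there are datasets on which*

$$\limsup_t\hat\gamma_{\rm rob}\ge0.98\gamma^*,\qquad\liminf_t\hat\gamma_{\rm rob}\le\chi_0\gamma^*,\qquad\limsup_t\hat\gamma_{\rm adv}-\liminf_t\hat\gamma_{\rm adv}\ge\frac{\epsilon r}{2Z}.$$

*The prediction at a fixed test point changes infinitely often, and no limit point of $W(t)/\|W(t)\|$ is a KKT direction in either sense.*

**Remark 3.** The function $W\mapsto\min_\delta y_if(x_i+\delta;W)$ is homogeneous, locally Lipschitz and semialgebraic. The results of Lyu & Li (2020) and Ji & Telgarsky (2020) therefore apply to the subgradient flow of (1) itself. Our datasets do not depend on $J$, so increasing the number of PGD steps does not recover the implicit bias of that flow.

## 4 Conclusion

Homogeneity, scale invariance of the attack and vanishing loss do not imply margin maximization. From a random start, PGD training can find a nearly optimal robust network and then give up almost all of its normalized robust margin, either once or infinitely often. A general implicit-bias theorem must therefore control the discontinuities of the attack or restrict the data.

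Our datasets are large and specially constructed, and we do not claim that this behavior is typical. The collapse concerns the normalized robust margin and does not assert that a perturbed training point is misclassified. We follow Lyu & Zhu (2022) in starting the attack at the clean example. Random starts and $\ell_2$ attacks are not covered.

## A Proofs of Section 3.1

Section A.1 controls the alignment of the neurons. Section A.2 constructs the data, and Section A.3 analyzes the attack. Section A.4 follows the trajectory, and Section A.5 completes the proof. A prime denotes a value after one training step.

### A.1 Alignment of the Neurons

Call a vector $z$ with label $y$ *axial* if $\big|yz/|z|-e\big|\le\varphi$. For each label the axial vectors form a convex cone, and any two of them have cosine at least $1-2\varphi^2$.

Given axial unit vectors $\omega_+$ and $\omega_-$, define

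$$\Delta_j=w_j-|a_j|\,\omega_{\mathrm{sgn}\,a_j},\qquad E^2=\sum_j|\Delta_j|^2,\qquad A_y^2=\frac1{\Gamma_y}\sum_{j:\,ya_j>0}a_j^2,\qquad A=\max_yA_y.$$

With $\pi_i=\eta|\ell'(\gamma_i)|/n$, a training step is

$$a_j'=a_j+\sum_i\pi_iy_i\sigma(w_j\cdot z_i),\qquad w_j'=w_j+a_j\sum_i\pi_iy_i\sigma'(w_j\cdot z_i)z_i.$$

At each step we will choose a set $\mathcal R$ of examples whose $z_i$ are axial. Put

$$\zeta_y=\sum_{i\in\mathcal R,\,y_i=y}\pi_iz_i,\qquad h_y=\omega_y\cdot\zeta_y,\qquad h=h_++h_-,\qquad\omega_y'=\frac{\omega_y+\zeta_y}{|\omega_y+\zeta_y|}.$$

Then $\omega_y'$ is axial, and $\sum_{i\in\mathcal R,\,y_i=y}\pi_i|z_i|\le1.01h_y$. For a number $R\ge100$, we will ensure that

$$\sum_{i\notin\mathcal R}\pi_i|z_i|\le h/R\qquad\text{and}\qquad h\le1/R.\tag{2}$$

**Lemma 1** (One step). *Under (2), $|W_j'-W_j|\le2h|W_j|$. Moreover, for an absolute constant $C_0$ and every $\varphi\le1/100$,*

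$$E'\le(1+C_0\varphi h)E+C_0h\|W\|/R,\qquad|A_y'-(1+h_y)A_y|\le C_0h\,(E+\|W\|/R).$$

*Proof.* The first claim follows from $\sum_i\pi_i|z_i|\le2h$. In this proof all implied constants are absolute.

Examples outside $\mathcal R$ move $W_j$ by at most $h|W_j|/R$. Both $\Delta_j$ and $\sigma(ya_j)$ are 2-Lipschitz in $W_j$, so these examples contribute only to the terms $h\|W\|/R$. We discard them and drop the index $j$. The step becomes

$$a'=a+w\cdot\zeta,\qquad w'=w+a\zeta,\qquad\zeta=\sum_{i\in\mathcal R}\pi_iy_i\sigma'(w\cdot z_i)z_i=\mu e+O(\varphi h),$$

with $0\le\mu\le2h$. We claim that

$$\Delta'=(I-\mu ee^T)\Delta+O(\varphi h|\Delta|+h^2|a|).\tag{3}$$

*Case 1: $|\Delta|<|a|/2$.* Let $y=\mathrm{sgn}\,a$. Within $\mathcal R$ the neuron is active exactly on the label $y$. Hence $\zeta=y\zeta_y$, $|a'|=|a|+w\cdot\zeta_y$ and $w'=w+|a|\zeta_y$. Since $\omega_y+\zeta_y=(1+h_y)\omega_y'+O(h^2)$, we obtain

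$$\Delta'=\Delta-(\Delta\cdot\zeta_y)\,\omega_y'+O(h^2|a|),$$

which gives (3).

*Case 2: $|\Delta|\ge|a|/2$.* Here $|a|+|w|\le5|\Delta|$. Write $|a|\omega_{\mathrm{sgn}\,a}=ae+\psi(a)$. The function $\psi$ is $\varphi$-Lipschitz, and $\omega_y'-\omega_y=O(\varphi h)$. Therefore

$$\Delta'-\Delta=a\zeta-(w\cdot\zeta)e+O(\varphi h|\Delta|)=-\mu(w\cdot e-a)e+O(\varphi h|\Delta|).$$

Since $w\cdot e-a=\Delta\cdot e+O(\varphi|\Delta|)$, we again get (3).

The matrix $I-\mu ee^T$ has norm at most one. Taking the Euclidean norm over $j$ proves the bound on $E'$.

Finally, $a'-a$ is a $2h$-Lipschitz function of $w$, and it equals $ah_{\mathrm{sgn}\,a}$ when $\Delta=0$. Thus $\sigma(ya')=(1+h_y)\sigma(ya)+O(h|\Delta|)$, which proves the bound on $A_y'$. $\square$

We now fix $\varphi\le1/100$ with $C_0\varphi\le1/10$.

### A.2 Construction of the Dataset

Let $\varsigma_y=\mathrm{sgn}\,v_y(0)$, with zeros on $U_{-y}$, and let $\varsigma=\mathrm{sgn}(v_+(0)-v_-(0))$. These are also the sign patterns of $v_y(p)$ and of $v_+(p)-v_-(q)$ whenever $|p|,|q|\le3/2$. Direct computation gives the following values, up to errors below $10^{-3}$ and independently of the arguments:

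$$\begin{gathered}\epsilon\|v_+\|_1=3.7,\qquad\epsilon\|v_-\|_1=2.2,\qquad\epsilon\|v_+-v_-\|_1=1.9,\\ \epsilon\varsigma_+\cdot v_-=2,\qquad\epsilon\varsigma_-\cdot v_+=0.5,\qquad\epsilon\varsigma\cdot v_+=1.7,\qquad\epsilon\varsigma\cdot v_-=-0.2.\end{gathered}\tag{4}$$

We also have $v_y(p)\cdot v_y(q)=\Gamma_y^2-r^2(1-p\cdot q)$. The product $v_+(p)\cdot v_-(q)$ does not depend on $p,q$ and tends to $-2$ as $D\to\infty$.

By the choice of $C_\pm$, for large $D$ we have

$$\big|\epsilon\varsigma_y\cdot v_{-y}+v_+\cdot v_-/\Gamma_y^2\big|\le\epsilon r/4.\tag{5}$$

For large $D$ and $p\in\mathbb S$, the part of $v_y(p)$ orthogonal to $e$ also has norm at most $\varphi/4$. Fix such a $D$. By rescaling the clock we may assume $|F|\le1$. The dataset has three parts.

**Probes.** Choose finitely many affine functions $L$ on $\mathcal H$, nonnegative on $\mathbb S$, whose minimum is within $\chi/2$ of $\rho$ on $\mathbb S$. For example, take $L(q)=\rho(p)+K(1-p\cdot q)$ with $K$ large and $p$ in a fine net.

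For each $L$, include a positive example $x_L$ with $e\cdot x_L=1$ and

$$v_+(q)\cdot x_L=\epsilon\|v_+(0)\|_1+L(q),\qquad v_-(q)\cdot x_L=0.1\qquad(q\in\mathcal H).\tag{6}$$

One can take $x_L=(1,\alpha_1\mathbf 1,\alpha_2\mathbf 1,0,\nabla L/r,0)$, where $\alpha_1,\alpha_2$ solve an invertible $2\times2$ system.

From now on, implied constants may depend on $m,\epsilon,F,g,T$ and the probes. We choose, in this order, a small $\lambda>0$, a large $R\ge\lambda^{-40}$, a large integer $N$, and a small $\eta_0$. Put

$$\xi=\lambda^{20},\qquad Q=(\ln N)/R.$$

**Switches.** Let $p$ range over a finite $\lambda^2$-net of $\mathbb S$, and let $\tau$ range over the multiples of $\lambda^9$ in $[-40\lambda^2,40\lambda^2]$. Put

$$P(p)=\frac{p+\lambda F(p)}{|p+\lambda F(p)|},\qquad c=g(p)+\lambda^{-3/2}\tau.$$

For each label $y$, include the example

$$x^y_{p,\tau}=\frac{c}{\Gamma_y^2}\,v_y(P(p))+\epsilon\varsigma_y+\big[\vartheta\mathbf 1-\tfrac\epsilon2p\big]_{U_{-y}},$$

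where the last vector is placed in the block $U_{-y}$. The scalar $\vartheta$ is determined by

$$v_{-y}(q)\cdot x^y_{p,\tau}=\tfrac{\epsilon r}2\,(1-\tau-p\cdot q)\qquad(q\in\mathcal H).\tag{7}$$

By (5) and the bound on $g$, we have $2kr|\vartheta|\le2\epsilon r$, so $|\vartheta|\le\epsilon/3$. Hence the entries in $U_{-y}$ are smaller than $\epsilon$. In particular, *the $\epsilon$-ball around the switch contains the point $c\,v_y(P(p))/\Gamma_y^2$.*

**Anchors.** Let $\omega_y^0=v_y(p_0)/\Gamma_y$. For each $y$, include $N$ copies of $R\,\omega_y^0/\Gamma_y$ with label $y$. Every point in the $\epsilon$-ball of an anchor has direction $\omega_y^0+O(1/R)$, and is therefore axial.

Each example may be displaced by less than $\xi^2$, which gives an open set of datasets. The displacement changes the inner products below by $O(\xi^2)$. This is smaller than every error term in which it appears, so we omit it from the notation.

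All examples satisfy $y_i\,e\cdot x_i\ge0.4$. Suppose that a network has unnormalized robust margin $\gamma>0$. Evaluating it at $c\,v_y(P(p))/\Gamma_y^2$ gives $\sum_{j:\,ya_j>0}|a_j||w_j|\ge\gamma\Gamma_y/1.001$. Summing over $y$ gives $\|W\|^2\ge Z\gamma/1.001$. This proves the two assertions of Theorem 2 about the data.

### A.3 Outputs of the Attack

**Lemma 2** (Two effective neurons). *If $E\le\xi A$, then*

$$f(x;W)=\sum_yyA_y^2\,\sigma(\Gamma_y\omega_y\cdot x)+O(\xi A^2|x|).$$

*If also $|\omega_\pm\cdot x|\ge c_0\lambda^{10}|x|>0$ for a constant $c_0$, then*

$$\nabla_xf(x;W)=\sum_yyA_y^2\,\Gamma_y\omega_y\,\mathbb 1[\omega_y\cdot x>0]+O(\xi A^2).$$

*Proof.* Replacing $w_j$ by $|a_j|\omega_{\mathrm{sgn}\,a_j}$ costs $\sum_j|a_j||\Delta_j|=O(AE)$, multiplied by $|x|$ in the first formula. A neuron whose activation differs from that of $\omega_{\mathrm{sgn}\,a_j}$ has $|\Delta_j|\ge c_0\lambda^{10}|a_j|$. The sum of $a_j^2$ over such neurons is $O(E^2/\lambda^{20})=O(\xi A^2)$. $\square$

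An axial vector $x$ with label $y$ has a unique representation

$$x=\beta(x)\big(v_y(u(x))+\nu(x)\big),$$

with $\beta(x)>0$, $u(x)\in\mathcal H$, and $\nu(x)$ orthogonal to every $v_y(p)$. Here $\beta(x)$ is comparable to $|x|$, and $u(x)$ and $\nu(x)$ are bounded. The maps $\beta$, $\beta u$ and $\beta\nu$ are linear. Thus adding axial vectors averages their coordinates $(u,\nu)$ with weights $\beta$.

Write $u_y=u(\omega_y)$, $\nu_y=\nu(\omega_y)$ and $\bar p=u_+/|u_+|$. We say that the state is *on track* if

$$E\le\xi\sqrt{A_+A_-},\qquad|\ln(A_+/A_-)|\le\lambda^{1/4},\tag{8}$$

$$|\nu_y|\le\lambda^3,\qquad\big|1-|u_y|^2\big|\le30\lambda^2,\qquad|u_+-u_-|\le3\lambda.\tag{9}$$

A switch is *tight* if its margin $\gamma_i$ is within $\xi A^2$ of the smallest margin among switches with the same label.

**Lemma 3** (Selection by the attack). *Suppose that the state is on track. Then every probe has margin at least $1.2A^2$. The smallest margin of a switch with label $y$ is $A_y^2\big(g(\bar p)+O(\lambda^{1/2})\big)$. If such a switch is tight, then $z_i$ is axial and*

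$$\begin{gathered}u(z_i)=u_{-y}+\lambda F(\bar p)+O(\lambda^{5/4}),\qquad|u(z_i)|=1+O(\lambda^3),\\ \nu_y\cdot\nu(z_i)\le O(\lambda^7),\qquad\beta(z_i)/\beta(\omega_y)=(1+O(\lambda^2))\,\omega_y\cdot z_i.\end{gathered}$$

*Proof.* Put $\bar v_y=v_y(u_y)+\nu_y$ and $S_y=A_y^2\Gamma_y\beta(\omega_y)=A_y^2(1+O(\lambda^2))$. Fix $y$ and a switch $x=x^y_{p,\tau}$. Define

$$M(p,\tau)=c\Big(1-\frac{r^2}{\Gamma_y^2}\big(1-P(p)\cdot u_y\big)\Big)\in[0.999,1.001].$$

**Step 1: the network on the ball.** For $z=x+\delta$ with $\|\delta\|_\infty\le\epsilon$,

$$\bar v_y\cdot z=M(p,\tau)+\Lambda(\delta)+\nu_y\cdot z,\qquad\Lambda(\delta)=v_y(u_y)\cdot(\epsilon\varsigma_y+\delta).\tag{10}$$

Every coordinate contributes a nonnegative term to $\Lambda$. In particular $\bar v_y\cdot z>0.9$, and Lemma 2 gives

$$yf(z;W)/S_y=\min\Big\{\bar v_y\cdot z,\ \big(\bar v_y-\tfrac{S_{-y}}{S_y}\bar v_{-y}\big)\cdot z\Big\}+O(\xi).\tag{11}$$

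By (4) and (7), the second entry is at least

$$M(p,\tau)+\epsilon\|v_y\|_1-\epsilon\|v_+-v_-\|_1-2\epsilon r-O(\lambda^{1/4})\ge1.25.$$

**Step 2: the two paths of the attack.** By (7), the preactivation of the opposite group at the clean point is

$$G(p,\tau):=\bar v_{-y}\cdot x=\tfrac{\epsilon r}2(1-\tau-p\cdot u_{-y})+O(\lambda^3).$$

Call the switch *masked* if $G\ge\lambda^{10}$ and *open* if $G\le-\lambda^{10}$. Let $\epsilon_l=\min(l\alpha,\epsilon)$.

At any point of the ball with $\bar v_{-y}\cdot z\ge\lambda^{10}$, Lemma 2 gives $\mathrm{sgn}(y\nabla_xf)=y\varsigma$. By (4), moving along $-y\varsigma$ increases $\bar v_{-y}\cdot z$. By induction, the $l$-th iterate of the attack on a masked switch is $-\epsilon_ly\varsigma$. The second entry of (11) is then the smaller one, so

$$\text{a masked switch has }\gamma_i\ge1.24\,S_y.\tag{12}$$

At any point of the ball with $\bar v_{-y}\cdot z\le-\lambda^{10}$, we have $y\nabla_xf/S_y=\bar v_y+O(\xi)$. Suppose that $\delta=-\epsilon_l\varsigma_y$ outside $U_{-y}$ and $\|\delta\|_\infty\le\epsilon_l$. Then

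$$\bar v_{-y}\cdot\delta\le\epsilon_l\big(-\varsigma_y\cdot v_{-y}+2kr+O(\lambda^3)\big)\le0.$$

By induction, all iterates on an open switch have this form. Every coordinate in which $\bar v_y$ has magnitude at least $\lambda^{10}$ is driven to its optimal endpoint. So the attack minimizes $\bar v_y\cdot z$ over the ball up to $O(\lambda^{10})$. The ball contains $c\,v_y(P(p))/\Gamma_y^2$, where this linear function equals $M(p,\tau)$. Hence

$$\text{an open switch has }\gamma_i\le S_y\big(M(p,\tau)+O(\lambda^{10})\big).\tag{13}$$

A probe starts with $\bar v_-\cdot x_L>0.09$ and follows the masked path. Indeed, by (4) and (6), both groups stay active along that path. Its final margin is at least $S_+(L(u_+)+1.6)\ge1.2A^2$.

**Step 3: locating the tight switches.** Let $q=u_{-y}/|u_{-y}|$ and $\tau_0=1-|u_{-y}|$. Then $|\tau_0|\le30\lambda^2$, and

$$1-p\cdot u_{-y}=\tau_0+\tfrac12|u_{-y}|\,|p-q|^2.$$

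Choose a switch with $|p^*-q|\le\lambda^2$ and $\tau^*-\tau_0\in[\lambda^{5/2},2\lambda^{5/2}]$. It is open. By (12) and (13), a tight switch $(p,\tau)$ cannot be masked. Therefore

$$\tfrac12|u_{-y}|\,|p-q|^2\le\tau-\tau_0+O(\lambda^3).\tag{14}$$

It follows that $|p-q|=O(\lambda)$, and so

$$1-P(p)\cdot u_y=\tfrac12|P(p)-u_y|^2+\tfrac12(1-|u_y|^2)=O(\lambda^2).$$

Thus $M(p,\tau)=c+O(\lambda^2)=g(q)+\lambda^{-3/2}\tau+O(\lambda)$, and the same holds for $(p^*,\tau^*)$.

By (10) and (11), the tight switch has margin at least $S_y(M(p,\tau)-O(\lambda^3))$. Comparing this with (13) for $(p^*,\tau^*)$ proves the formula for the smallest margin. It also gives $\tau\le\tau_0+O(\lambda^{5/2})$. Substituting into (14), we get

$$|p-q|=O(\lambda^{5/4}).\tag{15}$$

**Step 4: the attack on a tight switch is almost exact.** A tight switch need not be open, so we compare it with a neighbor. The switch $(p,\tau+\lambda^9)$ belongs to the dataset and differs from it by $O(\lambda^{7.5})$. By (7),

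$$G(p,\tau+\lambda^9)=G(p,\tau)-\tfrac{\epsilon r}2\lambda^9+O(\lambda^{10.5}),$$

so the neighbor is open. Tightness, (11) and (13) now give $\bar v_y\cdot z_i\le M(p,\tau)+O(\lambda^7)$. By (10),

$$\Lambda(\delta_i)+\nu_y\cdot z_i\le O(\lambda^7).$$

Since $\Lambda\ge0$, we obtain $\nu_y\cdot z_i\le O(\lambda^7)$. Since $|\nu_y|\le\lambda^3$, we also obtain $\Lambda(\delta_i)=O(\lambda^3)$.

Consequently, $z_i=c\,v_y(P(p))/\Gamma_y^2+O(\lambda^3)$ outside $U_{-y}$. The block $U_{-y}$ of $z_i$ has norm at most $2\epsilon\sqrt k\le\varphi/5$ and is orthogonal to every $v_y(\cdot)$. So $z_i$ is axial, with

$$\beta(z_i)=c/\Gamma_y^2+O(\lambda^3),\qquad u(z_i)=P(p)+O(\lambda^3),\qquad\omega_y\cdot z_i=c/\Gamma_y+O(\lambda^2).$$

Together with (15), these estimates prove the remaining claims. $\square$

### A.4 The Training Trajectory

Start with $\omega_y=\omega_y^0$. Let $s_y(t)$ be the sum of $h_y$ over the steps before $t$, and let $s=s_++s_-$. While (2) holds, Lemma 1 gives $|W_j(t)|\le e^{2s(t)}|W_j(0)|$.

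If (2) holds forever, then $s(t)\to\infty$. Otherwise $W$ would be bounded, every $\pi_i$ would be bounded below, and so would $h$.

Say that class $y$ *leads* if $A_y\ge e^{\lambda^{1/4}/2}A_{-y}$. We will verify the implication

$$\text{class }y\text{ leads}\ \Longrightarrow\ h_y\le\xi h_{-y}.\tag{16}$$

**Lemma 4** (Alignment and balance persist). *If (2), (8) and (16) hold at a step, then (8) holds after it, and*

$$\ln A_y'-\ln A_y=h_y+O(\xi h).\tag{17}$$

*Proof.* We have $\|W\|=O(A)$ and $1/R\le\xi^2$, so Lemma 1 gives (17). It also gives $E'\le\xi\sqrt{A_+A_-}\,(1+h/10+O(\xi h))$. By (17), $\sqrt{A_+A_-}$ grows by a factor of at least $1+0.4h$. This preserves the first inequality in (8).

The logarithm of $A_+/A_-$ changes by $O(h)$. By (16), it moves toward zero whenever a class leads. This preserves the second inequality. $\square$

**Initialization.** Put

$$m_j^y=\min\{ya_j,\ w_j\cdot\omega_y^0,\ -w_j\cdot\omega_{-y}^0\}.$$

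At time zero, $m_j^y>0$ with probability at least $0.24$. So for a large $B$ independent of $H$, each neuron satisfies

$$m_j^y\ge|W_j|/B\qquad\text{and}\qquad|W_j|^2\ge10/(B^2H)$$

with probability at least $1/5$. Call such a neuron *good for $y$*.

By Hoeffding's inequality, each label has at least $H/10$ good neurons, except with probability $2e^{-H/50}$. After enlarging $B$, a chi-square tail bound gives $\|W(0)\|\le B$ except with probability $e^{-H}$. We work on the resulting event. The rest of the proof is deterministic.

**Stage 1: reaching (8).** Let $\mathcal R$ be the set of anchors. We consider times with $s\le s_2$, where constants $s_1<s_2$ are chosen below from $B$ and $\lambda$, before $R$.

At these times $\|W\|\le Be^{2s_2}$, so all margins are bounded independently of $N$. Hence (2) holds for large $N$ and small $\eta_0$. Moreover,

$$\omega_y=\omega_y^0+O(1/R),\qquad\zeta_y=h_y\big(\omega_y^0+O(1/R)\big).$$

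Let neuron $j$ be good for $y$. As long as $m_j^y\ge m_j^y(0)/2$, the anchors on which it is active are exactly those with label $y$, provided $R$ is large. Since $-\omega_+^0\cdot\omega_-^0\ge0.99$, each of the three entries in $m_j^y$ then increases by at least

$$0.99\,h_ym_j^y-O(h|W_j|/R).$$

We have $|W_j|\le Be^{2s_2}m_j^y(0)$. For large $R$, induction therefore gives $m_j^y\ge\frac12e^{0.9s_y}m_j^y(0)$. Summing over good neurons, and applying Lemma 1 to $E$, we get

$$A_y\ge\frac{e^{0.9s_y}}{3B^2},\qquad E\le2Be^{s/10}.\tag{18}$$

Since $\max_ys_y\ge s/2$, we can choose $s_1$ so that $E\le\xi A/2$ and $A\ge2$ whenever $s_1\le s\le s_2$.

By Lemma 2, the anchors with label $y$ then have margins $R(A_y^2+O(\xi A^2))$. If $y$ leads, Assumption 1 gives $h_y/h_{-y}=O(e^{-R\lambda^{1/4}/2})$. This proves (16).

Suppose that some class leads at every time with $s_1\le s\le s_2$. One step changes $A_\pm$ by $O(A/R)$, so it is always the same class $y$. By (16) and Lemma 1, $A_y'\le(1+O(\xi h))A_y$. At the last of these times, (16) and (18) give

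$$A_y\le Be^{2s_1+2+s_2/10},\qquad A_{-y}\ge\frac{e^{0.8(s_2-s_1-2)}}{3B^2}.$$

For large $s_2$ this contradicts $A_y\ge A_{-y}$. Hence (8) holds at some time $t_0$ with $s(t_0)\le s_2$ and $A_+A_-\ge1$.

**Stage 2: growth of the norm.** Keep the anchors as $\mathcal R$ until the first time $t_1\ge t_0$ at which $\min_yA_y^2\ge(1-\lambda^7)Q$.

Suppose that (8) holds at a step before $t_1$. The anchors of the class with smaller $A_y$ have margins at most $RQ(1-\lambda^7/2)$. Since $N=e^{RQ}$, their values $|\ell'|$ sum to at least $\frac12e^{R\lambda^7Q/2}$. Each switch or probe has $|\ell'|\le e^{O(Q)}$, and their number does not depend on $N$. This gives the first part of (2) for large $Q$.

All anchors have positive margins, so $h\le2\eta R$. This gives the second part for small $\eta_0$. Condition (16) holds as in Stage 1.

Thus Lemma 4 applies at every step before $t_1$. By (17) and the divergence of $s$, the time $t_1$ is finite. At that time

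$$u_y=p_0+O(1/R),\qquad\nu_y=O(1/R),\tag{19}$$

so the state is on track.

**Stage 3: staying on track.** For $t\ge t_1$, write $\tilde s_y=s_y(t)-s_y(t_1)$ and $\tilde s=\tilde s_++\tilde s_-$. Let $\mathcal R$ contain the tight switches of both classes. Let it also contain the anchors with label $y$ as long as $\tilde s_y\le3\lambda^7$. If $\kappa_t$ is the contribution of anchors to $h$ at step $t$, then

$$\sum_{t\ge t_1}\kappa_t=O(\lambda^7).\tag{20}$$

Assume inductively that the state has been on track from $t_1$ through time $t$, and that (2) and (16) held at the earlier steps. We verify (2) and (16) at step $t$, and then (9) at time $t+1$.

*The anchors become negligible.* By (8) and (17), $|\tilde s_+-\tilde s_-|\le2\lambda^{1/4}+O(\xi\tilde s)$. Hence $\tilde s\le3\tilde s_y+1$, and

$$A_y(t)\ge A_y(t_1)\,e^{0.99\tilde s_y-O(\xi)}.$$

Also $\omega_y'\cdot\omega_y^0\ge\omega_y\cdot\omega_y^0/(1+1.01h_y)$, so $\omega_y\cdot\omega_y^0\ge e^{-1.01\tilde s_y-O(\xi)}$.

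Let $Q_y=A_y^2\,\omega_y\cdot\omega_y^0$. If $\tilde s_y>3\lambda^7$, these two bounds give $Q_y\ge(1+\lambda^7)Q$. The same conclusion holds if $\tilde s_y\le3\lambda^7$ and $y$ leads, because then $Q_y\ge(1-O(\lambda^7))e^{\lambda^{1/4}}Q$.

By Lemma 2, the anchors with label $y$ have margins $RQ_y(1+O(\xi))$. In both cases their values $|\ell'|$ therefore sum to at most $e^{-R\lambda^7A^2/4}$. By contrast, a tight switch of either class has $|\ell'|\ge\frac12e^{-2A^2}$.

*Conditions (2) and (16).* A probe or a non-tight switch has $|\ell'|$ at most $2e^{-\xi A^2}$ times that of the switch of smallest margin in its class. Since $A^2\ge Q/2$, the first part of (2) holds for large $Q$. The second part follows again from $h\le2\eta R$.

If $y$ leads, Lemma 3 shows that the margins of its switches exceed the smallest margin of the other class by at least $\lambda^{1/4}A^2/2$. Together with the bound on its anchors, this proves (16). Lemma 4 now preserves (8).

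*Condition (9).* The pair $(u_y',\nu_y')$ is an average of $(u_y,\nu_y)$ and the pairs $(u(z_i),\nu(z_i))$. Example $i$ has weight $\pi_i\beta(z_i)/\beta(\omega_y+\zeta_y)$ in this average. The anchors have total weight $O(\kappa_t)$. By Lemma 3, the tight switches have total weight

$$\varpi_y=h_y(1+O(\lambda^2))+O(\kappa_t).$$

The other estimates in Lemma 3 give

$$u_y'-u_y=h_y\big(u_{-y}-u_y+\lambda F(\bar p)+O(\lambda^{5/4})\big)+O(\kappa_t),\tag{21}$$

and

$$\begin{aligned}|u_+'-u_-'|&\le(1-h)\,|u_+-u_-|+2\lambda h+O(\kappa_t),\\ |\nu_y'|^2&\le(1-\varpi_y)\,|\nu_y|^2+O(\lambda^7)\,\varpi_y+O(\kappa_t),\\ \big|1-|u_y'|^2\big|&\le(1-\varpi_y)\,\big|1-|u_y|^2\big|+26\lambda^2\varpi_y+O(\kappa_t).\end{aligned}$$

The first inequality is the difference of the two equations (21). The second follows by expanding the square and using $\nu_y\cdot\nu(z_i)\le O(\lambda^7)$ and $\varpi_y=O(\xi^2)$. For the third, the squared norm of an average equals the average squared norm minus the variance. The variance is at most $25\lambda^2\varpi_y+O(\kappa_t)$, because $|u(z_i)-u_y|\le5\lambda$ for tight switches.

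Iterate these inequalities from (19) and use (20). Their left sides are at most $2\lambda+O(\lambda^7)$, $O(\lambda^7)$ and $26\lambda^2+O(\lambda^7)$, respectively. For small $\lambda$ this proves (9). Hence the state is on track for all $t\ge t_1$.

### A.5 Proof of Theorem 2

Set $p(t)=\bar p$ and $\theta(t)=\lambda\tilde s/2$. The clock diverges and has steps at most $\lambda/R$. By (19), $p(t_1)=p_0+O(1/R)$. By (17), $A\to\infty$. All margins are at least $A^2/2$, so the loss tends to zero.

**The network.** On track, $\|W\|^2=ZA^2(1+O(\lambda^{1/4}))$ and $\Gamma_y\omega_y=v_y(\bar p)+O(\lambda)$. Lemma 2 gives statement 1 with error $O(\lambda^{1/4})$.

**The margins.** Lemma 3 gives $Z\hat\gamma_{\rm adv}=g(\bar p)+O(\lambda^{1/4})$, since probes and anchors have larger margins than tight switches.

For the robust margin, consider first the network $f_{\bar p}$. On the ball of a probe, (4) and (6) show that $v_+(\bar p)\cdot z$ has minimum $L(\bar p)\ge0$, while $(v_+(\bar p)-v_-(\bar p))\cdot z\ge L(\bar p)+1.6$. So the robust margin at that probe is $L(\bar p)$. At a switch it is at least $0.999$, by Step 1 of Lemma 3. At an anchor it is at least $R/2$. The approximation in statement 1 now yields

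$$|Z\hat\gamma_{\rm rob}-\rho(\bar p)|\le\chi/2+O(\lambda^{1/4}).$$

**The motion.** Consider an interval of steps on which $\theta$ increases by at most $T$, so that $\sum h\le2T/\lambda$. Put $d_t=u_+-u_-$ and $X_t=\ln(A_+/A_-)$. Adding the two equations (21) gives

$$(u_+'+u_-')-(u_++u_-)=\lambda hF(\bar p)-(h_+-h_-)d_t+O(\lambda^{5/4}h+\kappa_t).$$

By (17), $h_+-h_-=X_{t+1}-X_t+O(\xi h)$. We also have $|X_t|\le\lambda^{1/4}$, $|d_t|\le3\lambda$ and $|d_{t+1}-d_t|=O(\lambda h+\kappa_t)$. Summation by parts therefore gives

$$\sum(h_+-h_-)d_t=O\Big(\lambda^{5/4}\big(1+\textstyle\sum h\big)\Big)=O(\lambda^{1/4}).$$

Since $u_++u_-=2\bar p+O(\lambda)$, we conclude that

$$p(t')-p(t)=\sum_{l=t}^{t'-1}\big(\theta(l+1)-\theta(l)\big)F(p(l))+O(\lambda^{1/4})$$

whenever $0\le\theta(t')-\theta(t)\le T$. The exact orbit through $p(t)$, sampled at the same clock values, satisfies the same relation. The discrete Gronwall inequality gives statement 2 with error $O(\lambda^{1/4})$.

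None of the constants depends on $t,H,\eta,J$ or $\alpha$. Taking $\lambda$ small completes the proof. $\square$

## B Proofs of Section 3.2

### B.1 Proof of Theorem 3

Let $W^*$ be a limit point of $W(t)/\|W(t)\|$, and pass to a subsequence along which $\omega_\pm$ also converge. Conditions (8) and (9) are closed and scale invariant. Thus $W^*$ is on track, and Lemmas 2 and 3 apply to it.

**The union of the balls.** By Section A.5, the robust margin of $W^*$, multiplied by $Z$, is below $0.992$ at some probe and above $0.998$ at every negative example. So all points of smallest margin have positive labels. The $a_j$-component of the KKT equation would then force $a_j\ge0$ for every $j$. This contradicts $A_->0$.

**The adversarial examples.** Here all points of smallest margin come from tight switches, so they are axial. By (8), for each $y$ there is a neuron with $ya_j>0$ and $|\Delta_j|=O(\xi)|a_j|$. Among axial points, it is active exactly on those with label $y$.

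The $w_j$-component of the KKT equation would express $\omega_y+O(\xi)$ as a nonnegative combination of tight points $z_i$ with label $y$. Hence $u_y+O(\xi)$ would be an average of their coordinates $u(z_i)$. By Lemma 3,

$$u_y=u_{-y}+\lambda F(\bar p)+O(\lambda^{5/4})\qquad\text{for both }y.$$

Adding the two equations gives $|F(\bar p)|=O(\lambda^{1/4})$. If $F$ has no zero, this is impossible for small $\lambda$. $\square$

### B.2 Proofs of Theorems 4 and 5

Parametrize the circle $\mathbb S$ by an angle $a$. Choose $g$ and $\rho$ so that

- $\rho=0.99$ and $g=1+\epsilon r/2$ on the arc $|a-\pi/2|\le0.2$;
- $\rho=0$ and $g=1-\epsilon r/2$ on the arc $|a|\le0.2$.

Let $p_0$ have angle $\pi/2$, and take $\chi$ small compared with $\chi_0$ and $\epsilon r$. By Theorem 2, $0.989\le Z\gamma^*\le1.001$. Whenever $p(t)$ lies in the first arc, $\hat\gamma_{\rm rob}\ge0.98\gamma^*$. Whenever it lies in the second, $\hat\gamma_{\rm rob}\le\chi_0\gamma^*$. The values of $Z\hat\gamma_{\rm adv}$ on the two arcs differ by at least $\epsilon r-2\chi\ge\epsilon r/2$.

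*Proof of Theorem 4.* Take $F=-\sin a\,\partial_a$. Choose $T$ so large that the flow over any time in $[T/2,T]$ maps the arc $|a|\le2$ into $|a|\le0.1$.

The point $p(t_1)$ lies in the first arc. By statement 2 of Theorem 2, $p(t)$ stays in $|a|\le2$ while $\theta(t)\le T$. For a later $t$, apply statement 2 from an earlier time whose clock value is between $T/2$ and $T$ behind. By induction, $p(t)$ lies in the second arc for all such $t$. $\square$

*Proof of Theorem 5.* Take $F=\partial_a$ and $T=7$. By statement 2, $p(t)$ visits both arcs in every clock interval of length $7$. This proves the three inequalities.

Fix $q\in\mathbb S$ and let $x=(0,0,0,0,\mathbf 1+q,\mathbf 1-q)$. Then $f_p(x)=2r\,p\cdot q$. The point $p(t)$ comes close to each of $q$ and $-q$ infinitely often. By statement 1, the sign of $f(x;W(t))$ therefore changes infinitely often. The KKT assertions follow from Theorem 3, because $F$ has no zero. $\square$
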